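\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}[section]
\newtheorem{theorem}[lem]{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{definition}[lem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bfB}{\mathbf{B}}
\newcommand{\bfC}{\mathbf{C}}
\newcommand{\bfG}{\mathbf{G}}
\newcommand{\bfI}{\mathbf{I}}
\newcommand{\bfK}{\mathbf{K}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfR}{\mathbf{R}}
\newcommand{\bfW}{\mathbf{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bin}{\mathcal{B}}
\newcommand{\tle}{\trianglelefteq}
\newcommand{\sconst}{\sigma_{\mathrm{const}}}
\newcommand{\sabs}{\sigma_{\mathrm{abs}}}
\newcommand{\sopt}{\sigma^{\star}}
\newcommand{\mypar}[1]{\smallskip\noindent\textbf{#1:}}

\title{Privacy Amplification for Matrix Mechanisms with Negative Entries}
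\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider privacy accounting for correlated noise under balls-in-bins batching. The dominating pair of Choquette-Choo, Ganesh, Haque, Steinke and Thakurta is tight when the correlation matrix $\bfC$ is entrywise non-negative, and accommodates negative entries only by passing to $|\bfC|$. They left open whether an example that repeats a single gradient remains the worst case under the weaker condition $\bfC^\top\bfC\ge 0$. We construct a family of dominating pairs for every lower-triangular $\bfC$, with theirs as one member. It shows that if $\bfC^\top\bfC\ge0$, the repeated gradient determines the optimal noise multiplier within a factor of $2$, for all $(\eps,\delta)$ and against adaptive gradients of any dimension. On such matrices, passing to $|\bfC|$ can cost a factor $\Omega(b^{1/4})$, where $b$ is the number of batches per epoch. Over many epochs our analysis is near-exact: for $p$-banded Toeplitz matrices with $p\le b$ and non-negative autocorrelation, the factor is $1+O(\log^2(2p)/E)$ after $E$ epochs. Under a mild non-degeneracy assumption, non-negative autocorrelation is also necessary for the factor to tend to $1$. The proofs apply Kahane's convexity inequality one round at a time to a covariance matrix that is held in reserve.
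\end{abstract}

\section{Introduction}

Differentially private (DP) training benefits both from random batching and from noise that is correlated across rounds. With correlated noise \citep{kairouz,denisov}, the algorithm releases the rows of $\mathbf{x}+\bfC^{-1}\mathbf{z}$ one at a time, or equivalently those of $\bfC\mathbf{x}+\mathbf{z}$. Here $\mathbf{x}$ holds the sums of clipped gradients, $\mathbf{z}$ is i.i.d.\ Gaussian with standard deviation $\sigma$, and $\bfC\in\R^{n\times n}$ is lower-triangular. With balls-in-bins batching \citep{nearexact,chua}, every example is placed in one of $b$ batches uniformly at random, and training cycles through these batches for $E$ epochs, so $n=bE$.

Choquette-Choo et al.\ \citep[Lemma~3.2]{nearexact} showed how to analyze the two together. If $\bfC\ge0$ entrywise, the worst case is the \emph{constant input}: an example whose gradient is the same unit vector in every round. This gives a dominating pair consisting of a Gaussian and a mixture of $b$ Gaussians, which can be evaluated by Monte Carlo accounting.

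The hypothesis $\bfC\ge0$ is stronger than one would expect. The noise has covariance $\sigma^2(\bfC^\top\bfC)^{-1}$, and without amplification the constant input is already the worst case when $\bfC^\top\bfC\ge0$ entrywise \citep{multiepoch}. Appendix~A of \citep{nearexact} raises the possibility that this weaker condition also suffices with amplification.

\begin{center}
\textit{We prove that $\bfC^\top\bfC\ge0$ always suffices up to a factor of $2$ in the noise multiplier, and that for banded or rapidly decaying matrices this factor tends to $1$ as the number of epochs grows.}
\end{center}

\subsection{Our Contributions}

Fix $(\eps,\delta)$. Let $\sopt$ be the least noise multiplier that gives $(\eps,\delta)$-DP against all adaptively chosen gradients. Let $\sconst$ be the least one that protects the constant input, and $\sabs$ the one obtained from the pair of \citep{nearexact}, which uses $|\bfC|$. Then $\sconst\le\sopt\le\sabs$.

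\subsubsection{Privacy Analysis}

\mypar{Dominating pairs for every $\bfC$} Theorem~\ref{thm:general} gives a convex family of Gram matrices, each of which defines a dominating pair for a given lower-triangular $\bfC$. Each pair again has $b$ modes, so Monte Carlo accounting applies unchanged.

\mypar{A factor of two} If $\bfC^\top\bfC\ge0$, then (Theorem~\ref{thm:two})
\[\sconst\le\sopt\le2\,\sconst .\]
Nothing else is assumed about $\bfC$, $b$, $E$, $\eps$, $\delta$ or the dimension. The same holds for any batching scheme that treats examples independently, including Poisson sampling.

\mypar{Near-exact analysis over many epochs} If in addition $\bfC$ has unit columns and $p\le b$ bands, then for $E>p$ the factor $2$ can be replaced by $(1-p/E)^{-1/2}$. A bound of the same form holds for non-banded matrices with rapidly decaying entries (Corollary~\ref{cor:decay}). For Toeplitz $\bfC$ with $p\le b$ bands whose coefficients have non-negative autocorrelation, and $E\ge2$, Theorem~\ref{thm:toeplitz} gives
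\[\sconst\le\sopt\le\Big(1+O\Big(\frac{\log^2 (2p)}{E}\Big)\Big)\sconst ,\]
with an explicit absolute constant.

\subsubsection{Lower Bounds}

\mypar{Absolute values are costly} There are matrices with $\bfC^\top\bfC\ge0$ for which $\sabs/\sopt=\Omega(b^{1/4})$ at suitable $(\eps,\delta)$. For the same matrices the ratio is $\Omega(\sqrt{\log b})$ at every fixed $\eps$ and $\delta<1/3$ (Theorem~\ref{thm:gap}).

\mypar{The sign condition is necessary} Fix a $p$-banded Toeplitz filter and $b\ge2p$, and suppose the filter does not vanish at any $b$th root of unity. If its autocorrelation takes a negative value, then $\sopt/\sconst$ stays bounded away from $1$ as $E\to\infty$ (Theorem~\ref{thm:converse}). So for these filters, the constant input is asymptotically the worst case \emph{if and only if} the autocorrelation is non-negative.

\subsection{Background and Prior Work}

\mypar{Amplification for correlated noise} The first analyses reduced the problem to composition, for banded matrices \citep{banded} and then for general non-negative ones \citep{mmcc}. Lemma~4.5 of \citep{mmcc} reduces adaptive vector inputs to fixed scalar inputs by bounding the norm of each row of the signal separately, and the pair of \citep{nearexact} is derived from it. Later work has supplied deterministic accountants for this pair \citep{schuchardt} and better batching schemes for banded matrices \citep{dongganesh,mckennaganesh}. These works start from the same reduction. To our knowledge, it remains the best available treatment of negative entries under adaptivity. The case $\bfC=\bfI$ is studied in \citep{chua,feldman}.

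\mypar{Gaussian comparison} We use Kahane's convexity inequality \citep{kahane}. Shamov \citep[Theorem~9]{shamov} gave a Slepian-type comparison between a martingale and a Gaussian martingale in terms of their quadratic covariations. The device of completing a martingale with its unused covariance appears in \citep{eldanlehec}, where it is attributed to Maurey, and its scalar form is closely related to fully adaptive composition of Gaussian mechanisms \citep{smith,koskela}. Our Lemma~\ref{lem:reserve} combines these ideas. The new ingredient is the choice of the reserved covariance in Theorems~\ref{thm:general}, \ref{thm:two} and~\ref{thm:toeplitz}.

\subsection{Comparison to Choquette-Choo et al.}

The entries of $\bfC^\top\bfC$ are sums over rows, and when $\bfC$ has negative entries these sums contain cancellations. An analysis that handles each row separately loses the cancellations. On the other hand, they cannot simply be taken for granted, since the adversary sees the earlier rows before choosing the later gradients.

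We use the fact that the inner product of the gradients in rounds $s\le t$ is fixed before any noise from round $t$ onward is drawn. So the whole entry $(\bfC^\top\bfC)_{st}$, cancellations included, can be charged at time $t$. The cost is that the covariance not yet charged must stay positive semidefinite (PSD). A factor of $2$ in the noise always pays for this. In a long multi-epoch run, the later epochs pay for nearly all of it.

\subsection{Future Directions}

We do not settle the question of \citep{nearexact} in its exact form: whether $\sopt=\sconst$ whenever $\bfC^\top\bfC\ge0$ remains open, even for one epoch. For a general $\bfC$, Theorem~\ref{thm:general} is valid, but we prove no bound on how far it is from optimal. This paper contains no experiments, and it would be useful to measure how much utility is gained by optimizing over the larger class of matrices.

\section{Gram Matrices and Gaussian Comparison}\label{sec:prelim}

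For symmetric matrices, $\le$ is the entrywise order, $\preceq$ is the PSD order, and $\circ$ is the entrywise product. We write $U\tle U'$ if $U'-U$ is the sum of a PSD matrix and an entrywise non-negative matrix. This relation is transitive and is preserved by sums and non-negative scaling. By the Schur product theorem, the entrywise product of PSD matrices is PSD. For a matrix $\bfM$ or a vector $w$, the notation $\bfM_{[t]}$ or $w_{[t]}$ means that all entries with an index above $t$ are set to zero. A lower-triangular matrix is $p$-banded if its $(r,s)$ entry vanishes whenever $r-s\ge p$.

\mypar{The mechanism} In round $t$ the mechanism releases $y_t=(\bfC\mathbf{x}+\mathbf{z})_{t,:}\in\R^d$. Each example in the current batch adds to $\mathbf{x}_{t,:}$ a vector of norm at most $1$, which may depend on the example and on $y_{<t}$. Let $\bfB\in\{0,1\}^{n\times b}$ have $\bfB_{ti}=1$ exactly when $t\equiv i\pmod b$, and put
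\[\bin(\bfM)=\bfB^\top\bfM\bfB,\qquad \bfK=\bfC^\top\bfC,\qquad \bfG=\bin(\bfK).\]
The map $\bin$ preserves both $\le$ and $\preceq$.

Let $H_\alpha(P,Q)=\int (dP-\alpha\, dQ)_+$. The mechanism is $(\eps,\delta)$-DP if $H_{e^\eps}\le\delta$, in both orders, for the outputs on any two datasets that differ by the presence of one example. Throughout, $\eps\ge0$ and $0<\delta<1$.

As in \citep{nearexact}, only the differing example matters. Indeed, the batches of the other examples are independent of its batch, and $H_\alpha$ is jointly convex, so we may fix them. Their contribution to $y_t$ is then a known function of $y_{<t}$, and subtracting it round by round is a bijection on transcripts. What remains is a \emph{strategy}: measurable functions $g_t=g_t(y_{<t})\in\R^d$ with $\|g_t\|_2\le1$. Without the example, the transcript has the law $Q$ of pure noise. With it, the transcript has law $P_g$, under which $i\in[b]$ is uniform and
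\[y_t=\mu_{t,i}+\mathbf{z}_{t,:},\qquad \mu_{t,i}=\sum_{s\le t}\bfC_{ts}\bfB_{si}\,g_s .\]
Every strategy arises from a dataset with one example. The likelihood ratio is
\begin{equation}\label{eq:lr}
S=\frac{dP_g}{dQ}=\frac1b\sum_{i=1}^b L_{n,i},\qquad
L_{t,i}=\prod_{r\le t}\exp\Big(\frac{\langle\mu_{r,i},y_r\rangle}{\sigma^2}-\frac{\|\mu_{r,i}\|_2^2}{2\sigma^2}\Big).
\end{equation}
Both divergences are expectations of convex functions of $S$:
\begin{equation}\label{eq:hs}
H_\alpha(P_g,Q)=\Ex_Q(S-\alpha)_+,\qquad H_\alpha(Q,P_g)=\Ex_Q(1-\alpha S)_+ .
\end{equation}

\mypar{Pairs defined by a Gram matrix} Given a PSD matrix $\Theta\in\R^{b\times b}$, choose vectors $\mathbf m_1,\dots,\mathbf m_b$ with $\langle\mathbf m_i,\mathbf m_j\rangle=\Theta_{ij}$ and let
\[P_\Theta=\frac1b\sum_{i=1}^b N(\mathbf m_i,\sigma^2\bfI),\qquad Q_0=N(0,\sigma^2\bfI).\]
Let $\sigma(\Theta)$ be the infimum of those $\sigma$ for which $H_{e^\eps}(P_\Theta,Q_0)$ and $H_{e^\eps}(Q_0,P_\Theta)$ are both at most $\delta$. By scaling, $\sigma(\kappa\Theta)=\sqrt\kappa\,\sigma(\Theta)$ for $\kappa>0$.

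\begin{definition}
A PSD matrix $\Theta$ \textbf{dominates} $\bfC$ if for all $\sigma>0$, all $\alpha\ge0$, all $d$ and all strategies $g$,
\[H_\alpha(P_g,Q)\le H_\alpha(P_\Theta,Q_0)\quad\text{and}\quad H_\alpha(Q,P_g)\le H_\alpha(Q_0,P_\Theta).\]
\end{definition}

Thus $(P_\Theta,Q_0)$ and $(Q_0,P_\Theta)$ are dominating pairs \citep{zhu} for the two directions of adjacency. Formally, $\sopt$ is the infimum of those $\sigma$ that give $(\eps,\delta)$-DP for all $d$ and all strategies, while
\[\sconst=\sigma(\bfG),\qquad \sabs=\sigma\big(\bin(|\bfC|^\top|\bfC|)\big).\]
The strategy $g_t=1$ in dimension one produces the pair $(P_\bfG,Q_0)$. Hence
\begin{equation}\label{eq:sandwich}
\sconst\le\sopt\le\sigma(\Theta)\qquad\text{whenever $\Theta$ dominates $\bfC$.}
\end{equation}

\mypar{Comparison} Fix a convex Lipschitz function $\phi:[0,\infty)\to[0,\infty)$. For PSD $U$, let $\xi^U$ be the random vector with coordinates $\xi^U_i=\exp(X_i-U_{ii}/2)$, where $X\sim N(0,U)$. Each coordinate has mean $1$. For $w\in[0,\infty)^b$ define
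\[u(w,U)=\Ex\,\phi\big(\langle w,\xi^U\rangle\big).\]
In particular,
\begin{equation}\label{eq:ref}
\Ex_{Q_0}\,\phi(dP_\Theta/dQ_0)=u(\one/b,\Theta/\sigma^2).
\end{equation}
Kahane's convexity inequality (\citep{kahane}; see also \citep[Theorem~2.1]{rhodesvargas}) states that if $U,U'$ are PSD and $U\le U'$ entrywise, then $u(w,U)\le u(w,U')$.

\begin{lem}\label{lem:compare}
Let $U,U',D$ be PSD and $w\in[0,\infty)^b$.
\begin{enumerate}
\item[(a)] $\Ex\,u(w\circ\xi^D,U)=u(w,U+D)$.
\item[(b)] If $U\tle U'$, then $u(w,U)\le u(w,U')$.
\end{enumerate}
\end{lem}
\begin{proof}
The entrywise product of independent copies of $\xi^D$ and $\xi^U$ has the law of $\xi^{U+D}$, which gives (a). For (b), choose a PSD matrix $D$ with $U+D\le U'$. The function $u(\cdot,U)$ is convex and $\Ex\,\xi^D=\one$, so Jensen's inequality and (a) give $u(w,U)\le u(w,U+D)$. Kahane's inequality gives $u(w,U+D)\le u(w,U')$.
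\end{proof}

\section{Dominating Pairs for Signed Matrices}

Let $D_t$ be the Gram matrix of $\mu_{t,1},\dots,\mu_{t,b}$, which is a function of $y_{<t}$. We think of $D_t$ as the covariance spent in round $t$. It is enough to pay for it out of a reserve that stays PSD.

\begin{lem}[Covariance reserve]\label{lem:reserve}
Suppose that for every strategy there are PSD matrices $U_0=\Theta,U_1,\dots,U_n$ such that, for each $t\ge1$, $U_t$ is a measurable function of $y_{<t}$ and $U_t+D_t\tle U_{t-1}$ on every transcript. Then $\Theta$ dominates $\bfC$.
\end{lem}
\begin{proof}
Let $\phi$ be either function in \eqref{eq:hs}, let $L_t=(L_{t,i})_{i\in[b]}$, and put $V_t=u(L_t/b,\,U_t/\sigma^2)\ge0$. Work under $Q$ and condition on $y_{<t}$. Then $L_{t-1}$, $U_t$ and $D_t$ are fixed, and by \eqref{eq:lr} the vector $L_t$ has the law of $L_{t-1}\circ\xi^{D_t/\sigma^2}$. By Lemma~\ref{lem:compare},
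\[\Ex_Q[V_t\mid y_{<t}]=u\big(L_{t-1}/b,\,(U_t+D_t)/\sigma^2\big)\le V_{t-1}.\]
Since $0\tle U_n$, we also have $V_n\ge u(L_n/b,0)=\phi(S)$. Therefore $\Ex_Q\,\phi(S)\le V_0=u(\one/b,\Theta/\sigma^2)$, and \eqref{eq:ref} completes the proof.
\end{proof}

Let $\mathbf r_t\in\R^n$ be row $t$ of $\bfC$, and let $\bfK^{(t)}=\sum_{s\le t}\mathbf r_s\mathbf r_s^\top$. Since $\bfC$ is lower-triangular, $\bfK^{(t)}$ vanishes outside its leading $t\times t$ block. In the next theorem, $\bfM_t$ records what has been charged by time $t$.

\begin{theorem}[Dominating pairs for any lower-triangular matrix]\label{thm:general}
Let $\bfC$ be lower-triangular. Let $\bfM_0=0,\bfM_1,\dots,\bfM_n$ be symmetric $n\times n$ matrices and let $\Theta_0,\dots,\Theta_n$ be PSD $b\times b$ matrices. Suppose that for each $t\in[n]$:
\begin{enumerate}
\item[(i)] $\bfM_t$ vanishes outside its leading $t\times t$ block, and $\bfM_t\succeq\bfK^{(t)}$;
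\item[(ii)] $\Theta_t+\bin(|\bfM_t-\bfM_{t-1}|)\tle\Theta_{t-1}$, where $|\cdot|$ is taken entrywise.
\end{enumerate}
Then $\Theta_0$ dominates $\bfC$.
\end{theorem}
\begin{proof}
Fix a strategy and let $\Gamma_{ss'}=\langle g_s,g_{s'}\rangle$. On every transcript, $\Gamma$ is PSD with entries in $[-1,1]$. Its leading $t\times t$ block is a function of $y_{<t}$. Expanding the inner products of the $\mu_{t,i}$ gives
\[D_t=\bin\big((\mathbf r_t\mathbf r_t^\top)\circ\Gamma\big)=\bin\big((\bfK^{(t)}-\bfK^{(t-1)})\circ\Gamma\big).\]
Define
\[U_t=\Theta_t+\bin\big((\bfM_t-\bfK^{(t)})\circ\Gamma\big).\]
Then $U_0=\Theta_0$. By (i), $U_t$ is a function of $y_{<t}$, and it is PSD by the Schur product theorem. Finally,
\begin{align*}
U_{t-1}-U_t-D_t&=\Theta_{t-1}-\Theta_t-\bin\big((\bfM_t-\bfM_{t-1})\circ\Gamma\big)\\
&\ge\Theta_{t-1}-\Theta_t-\bin(|\bfM_t-\bfM_{t-1}|)
\end{align*}
entrywise. By (ii), $U_t+D_t\tle U_{t-1}$, and Lemma~\ref{lem:reserve} applies.
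\end{proof}

Conditions (i) and (ii) can be written as a semidefinite program of polynomial size. The choice $\bfM_t=\bfK^{(t)}$, $\Theta_t=\sum_{s>t}\bin(|\mathbf r_s||\mathbf r_s|^\top)$ charges each row when it is released. It gives $\Theta_0=\bin(|\bfC|^\top|\bfC|)$, which is the pair of \citep[Lemma~3.2]{nearexact}. We will instead charge each column when its gradient is chosen.

\begin{definition}
An \textbf{admissible extension} of $\bfC$ is a matrix $\bar\bfC$ with square-summable columns, obtained by appending zero or more rows below $\bfC$ (possibly infinitely many), such that $\bar\bfK=\bar\bfC^\top\bar\bfC$ is entrywise non-negative.
\end{definition}

If $\bfC^\top\bfC\ge0$, then $\bfC$ is its own admissible extension. Suppose instead that $\bfC_{rs}=c_{r-s}$ is Toeplitz, $c$ is square-summable, and the \emph{autocorrelation} $\rho_k=\sum_l c_lc_{l+k}$ is non-negative for all $k$. Continuing the diagonals downward then gives an admissible extension with $\bar\bfK_{ss'}=\rho_{s-s'}$. Every $\bfC$ has some admissible extension, since one can append a large constant row.

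For any admissible extension, the choice $\bfM_t=\bar\bfK_{[t]}$ satisfies (i). Indeed $\bar\bfK\succeq\bfK\succeq\bfK^{(t)}$, and restricting to the leading block preserves $\preceq$ and leaves $\bfK^{(t)}$ unchanged. Moreover, $\bfM_t-\bfM_{t-1}$ is non-negative: it equals $\bar\bfK$ at the positions $(s,s')$ with $\max(s,s')=t$, and is zero elsewhere.

\begin{theorem}[A factor of two]\label{thm:two}
For any admissible extension, $4\bin(\bar\bfK)$ dominates $\bfC$. In particular, if $\bfC^\top\bfC\ge0$, then $4\bfG$ dominates $\bfC$, and $\sconst\le\sopt\le2\sconst$ for all $(\eps,\delta)$.
\end{theorem}
\begin{proof}
Let $a_t\in\R^n$ have its first $t$ entries equal to $1$ and the others equal to $2$. Take
\[\bfM_t=\bar\bfK_{[t]},\qquad \Theta_t=\bin(\bar\bfK\circ a_ta_t^\top)\succeq0 .\]
The matrix $a_{t-1}a_{t-1}^\top-a_ta_t^\top$ vanishes outside row and column $t$. Its $(s,t)$ entry is $1$ for $s<t$, $3$ for $s=t$, and $2$ for $s>t$. As $\bar\bfK\ge0$,
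\[\bar\bfK\circ(a_{t-1}a_{t-1}^\top-a_ta_t^\top)\ge\bfM_t-\bfM_{t-1}=|\bfM_t-\bfM_{t-1}| .\]
Applying $\bin$ gives (ii). So $\Theta_0=4\bin(\bar\bfK)$ dominates $\bfC$ by Theorem~\ref{thm:general}. The last claim follows from \eqref{eq:sandwich}.
\end{proof}

\mypar{Other batching schemes} So far we have used only that examples are batched independently and that $\bfB\ge0$. For another such scheme, let the columns of $\bfB$ be the possible participation patterns, and replace the weights $1/b$ by their probabilities. Theorems~\ref{thm:general} and~\ref{thm:two} then hold with the same proofs.

\section{Near-Exact Accounting over Many Epochs}

Under balls-in-bins batching, all epochs add to the same $b\times b$ Gram matrix, so the later epochs supply a reserve for the earlier ones. Fix an admissible extension and let $\bar\bfG_t=\bin(\bar\bfK_{[t]})$.

\begin{lem}\label{lem:prefix}
If $\Theta\succeq\bar\bfG_t$ for all $t\in[n]$, then $\Theta$ dominates $\bfC$. Moreover, for $v\in\R^b$ and $w=\bfB v$,
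\begin{equation}\label{eq:tail}
v^\top(\bar\bfG_t-\bfG)v\le\sum_{r>t}(\bar\bfC w_{[t]})_r^2 .
\end{equation}
\end{lem}
\begin{proof}
For the first claim, apply Theorem~\ref{thm:general} with $\bfM_t=\bar\bfK_{[t]}$ and $\Theta_t=\Theta-\bar\bfG_t$. Condition (ii) holds with equality. For the second, note that $v^\top\bar\bfG_tv=\|\bar\bfC w_{[t]}\|_2^2$. For $r\le t$ we have $(\bar\bfC w_{[t]})_r=(\bfC w)_r$, because $\bfC$ is lower-triangular. These rows therefore contribute at most $\|\bfC w\|_2^2=v^\top\bfG v$.
\end{proof}

We will also use the following consequence of Lemma~\ref{lem:compare}(b) and \eqref{eq:ref}: if $\Theta$ dominates $\bfC$, so does every PSD $\Theta'$ with $\Theta\tle\Theta'$.

\subsection{Calibrating the noise multiplier}

\begin{theorem}\label{thm:tau}
Let $\tau=\max_{t\in[n]}\lambda_{\max}(\bar\bfG_t-\bfG)$ and $\nu=\min_i(\bar\bfG_n)_{ii}$. Then $\bfG+\tau\bfI$ dominates $\bfC$. If $\tau<\nu$, then so does $(1-\tau/\nu)^{-1}\bfG$, and for all $(\eps,\delta)$,
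\[\sconst\le\sopt\le\sigma(\bfG+\tau\bfI)\le(1-\tau/\nu)^{-1/2}\sconst .\]
\end{theorem}
\begin{proof}
We have $\tau\ge0$ because $\bar\bfG_n\succeq\bfG$. The first claim follows from Lemma~\ref{lem:prefix}. Since $\bar\bfG_n$ is entrywise non-negative,
\[\nu\bfI\le\bar\bfG_n\preceq\bfG+\tau\bfI .\]
Hence $(\nu-\tau)\bfI\tle\bfG$, and so $\bfG+\tau\bfI\tle\big(1+\frac{\tau}{\nu-\tau}\big)\bfG=(1-\tau/\nu)^{-1}\bfG$. Now use Lemma~\ref{lem:compare}(b), \eqref{eq:ref} and \eqref{eq:sandwich}.
\end{proof}

This gives an accountant. One computes $\tau$ from $n$ eigenvalue problems of size $b$, factors $\bfG+\tau\bfI$ to obtain the $b$ modes, and passes them to the Monte Carlo procedure of \citep{nearexact,wang}. The quantity $\nu$ grows with the number of epochs, while $\tau$ is a boundary term.

\begin{cor}\label{cor:decay}
Suppose $\bfC$ has an admissible extension $\bar\bfC$ with columns of unit norm. Define $T$ in either of the following cases.
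\begin{enumerate}
\item[(a)] If $\bar\bfC$ is $p$-banded, let $T=p\lceil p/b\rceil$.
\item[(b)] If $|\bar\bfC_{rs}|\le h_{r-s}$ for all $r>s$, let $T=\sum_{k\ge1}\big(\sum_{l\ge k}h_l\big)^2$.
\end{enumerate}
If $E>T$, then $\sconst\le\sopt\le(1-T/E)^{-1/2}\sconst$ for all $(\eps,\delta)$.
\end{cor}
\begin{proof}
Each $(\bar\bfG_n)_{ii}$ is a sum of non-negative entries of $\bar\bfK$, of which $E$ are diagonal. So $\nu\ge E$. It remains to bound the right side of \eqref{eq:tail} by $T$ when $\|v\|_2=1$.

In case (a), rows $r>t$ involve only the coordinates of $w_{[t]}$ in $I=[t]\cap(t-p,t]$. Let $w_I$ be $w$ with all other coordinates set to zero. The sum is at most $\|\bar\bfC w_I\|_2^2\le\|w_I\|_1^2\le p\|w_I\|_2^2\le p\lceil p/b\rceil$.

In case (b), $\|w\|_\infty\le1$ gives $|(\bar\bfC w_{[t]})_{t+k}|\le\sum_{l\ge k}h_l$ for each $k\ge1$.
\end{proof}

Case (b) covers non-banded matrices with exponentially decaying entries. For a small example, the Toeplitz filter $c=(0.9,0.3,-0.1,0.3)$ has autocorrelation $(1,0.21,0,0.27)$, and case (b) gives $T=0.74$. With $20$ epochs, $\sopt\le1.02\,\sconst$ for every $b$, $\eps$ and $\delta$.

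\mypar{An exact case} Suppose $\bfC^\top\bfC\ge0$, take $\bar\bfC=\bfC$, and extend the run by $k\ge\tau$ epochs of independent noise. The new matrix is $\bfC\oplus\bfI_{kb}$, and its constant input has Gram matrix $\bfG+k\bfI$. This is above every $\bar\bfG_t$ of the extended run in the PSD order. So for the extended run, Lemma~\ref{lem:prefix} shows that the constant input is exactly the worst case.

\subsection{Banded Toeplitz matrices}

For Toeplitz matrices, the dependence on $p$ improves from linear to polylogarithmic. We replace $\tau\bfI$ by a matrix built from the square-root factorization of prefix sums \citep{fhu}. Let $\gamma_m=1+(1+\ln m)/\pi$.

\begin{lem}\label{lem:xi}
For each $m\ge1$ there is a PSD matrix $\Xi\in\R^{m\times m}$, with all entries at most $\gamma_m^2$, such that $\Xi\succeq\one_{[k]}\one_{[k]}^\top$ for every $k\in[m]$.
\end{lem}
\begin{proof}
Let $F$ be the $m\times m$ lower-triangular Toeplitz matrix with coefficients $f_l=\binom{2l}{l}4^{-l}$, the Taylor coefficients of $(1-x)^{-1/2}$. Then $F^2$ is the lower-triangular all-ones matrix. Since $f_0=1$ and $f_l^2\le1/(\pi l)$ for $l\ge1$, every row and column of $F$ has squared norm at most $\gamma_m$. Thus for all $x\in\R^m$,
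\[\langle\one_{[k]},x\rangle^2=\langle F_{k,:},Fx\rangle^2\le\gamma_m\|Fx\|_2^2 .\]
Take $\Xi=\gamma_mF^\top F$. Its entries are at most $\gamma_m^2$ by Cauchy--Schwarz.
\end{proof}

Let $\bfC_{rs}=c_{r-s}$, where $c$ is supported on $\{0,\dots,p-1\}$ and has autocorrelation $\rho$. Define the Gram matrix of one epoch, $\bfR\in\R^{b\times b}$, by
\[\bfR_{ij}=\sum_{k\equiv i-j\ (\mathrm{mod}\ b)}\rho_k .\]
If $w$ is the $b$-periodic extension of $v\in\R^b$ to $\mathbb Z$, then $c*w$ is $b$-periodic, and
\begin{equation}\label{eq:period}
\sum_{r=1}^b(c*w)_r^2=\sum_k\rho_k\sum_{i=1}^bw_iw_{i-k}=v^\top\bfR v .
\end{equation}
Also $(\bfC\bfB v)_r=(c*w)_r$ for $p\le r\le n$. With $q=\lceil p/b\rceil$, each of the last $E-q$ epochs therefore contributes exactly $\bfR$ to $\bfG$, and
\begin{equation}\label{eq:lower}
\bfG\succeq(E-q)\bfR .
\end{equation}

\begin{theorem}\label{thm:toeplitz}
Let $\bfC$ be $p$-banded and Toeplitz with non-negative autocorrelation, and let $E>q=\lceil p/b\rceil$. Then $\big(1+\frac{2q\gamma_{4p}^2}{E-q}\big)\bfG$ dominates $\bfC$. Consequently, for all $(\eps,\delta)$,
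\[\sconst\le\sopt\le\Big(1+\frac{q\,\gamma_{4p}^2}{E-q}\Big)\sconst .\]
\end{theorem}
\begin{proof}
Use the extension with $\bar\bfK_{ss'}=\rho_{s-s'}$. Since $qb\ge p$, we can split $[qb]$ into consecutive blocks with lengths between $p$ and $2p$. Repeat this partition with period $qb$ over all positive integers. Call the union of two consecutive blocks a \emph{window}. For a window $J$, let $\Xi^J$ be the matrix of Lemma~\ref{lem:xi} for $m=|J|\le4p$, indexed by $J$. Define $\bfW^J\in\R^{b\times b}$ by
\[\bfW^J_{ij}=\sum_{s\in J,\ s\equiv i}\ \ \sum_{s'\in J,\ s'\equiv j}\rho_{s-s'}\,\Xi^J_{ss'},\]
where congruences are modulo $b$. This matrix is PSD by the Schur product theorem, and is unchanged if $J$ is shifted by $qb$. Let $\bfW$ be the sum of $\bfW^J$ over the windows whose first block lies in $[qb]$. Then $\bfW\succeq\bfW^J$ for every window $J$.

We first show that $\bfG+\bfW$ dominates $\bfC$. Fix $t\in[n]$ and $v\in\R^b$, with periodic extension $w$. Let $J$ be the window whose second block contains $t$, or the first window if $t$ lies in the very first block. Then $I=J\cap[t]$ is an initial segment of $J$, and it contains $[t]\cap(t-p,t]$. Rows $r>t$ of $\bar\bfC$ involve no other coordinates of $w_{[t]}$. So by \eqref{eq:tail},
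\[v^\top(\bar\bfG_t-\bfG)v\le\|\bar\bfC w_I\|_2^2=\sum_{s,s'\in I}\rho_{s-s'}w_sw_{s'}\le v^\top\bfW^Jv\le v^\top\bfW v .\]
The middle inequality is the Schur product theorem, applied to $(\rho_{s-s'})_{s,s'\in J}$ and $\Xi^J-\one_I\one_I^\top$. By Lemma~\ref{lem:prefix}, $\bfG+\bfW$ dominates $\bfC$.

Next we bound $\bfW$ entrywise. Since $\rho\ge0$,
\[\bfW^J_{ij}\le\gamma_{4p}^2\cdot|\{s\in J:s\equiv i\}|\cdot\bfR_{ij}.\]
The first blocks of the windows in the sum partition $[qb]$, and their second blocks partition another run of $qb$ consecutive integers. Each residue is thus counted $2q$ times. With \eqref{eq:lower}, this gives
\[\bfW\le2q\gamma_{4p}^2\bfR\preceq\frac{2q\gamma_{4p}^2}{E-q}\bfG .\]
Hence $\bfG+\bfW\tle\big(1+\frac{2q\gamma_{4p}^2}{E-q}\big)\bfG$, which proves the first claim. The second follows from \eqref{eq:sandwich} and $\sqrt{1+2x}\le1+x$.
\end{proof}

\section{Lower Bounds}

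\subsection{The cost of absolute values}

Let $m$ be a power of two, let $b=2m+1$, and let $\mathbf H$ be an orthogonal $m\times m$ matrix with entries $\pm m^{-1/2}$. Let $\bfC$ be block diagonal, with $E$ copies of
\[\bfC_0=\begin{pmatrix}\bfI&0&0\\ \mathbf H&\bfI&0\\ m^{-1/4}\one^\top&m^{-1/4}\one^\top&m^{-1/4}\end{pmatrix}.\]
This matrix is lower-triangular and invertible, and
\[\bfK_0=\bfC_0^\top\bfC_0=\begin{pmatrix}2\bfI&\mathbf H^\top&0\\ \mathbf H&\bfI&0\\0&0&0\end{pmatrix}+m^{-1/2}\one\one^\top .\]
The diagonal entries of $\bfK_0$ are at most $3$, and the others lie in $[0,2m^{-1/2}]$. In particular $\bfC^\top\bfC\ge0$.

\begin{theorem}\label{thm:gap}
For these matrices, as $b\to\infty$ and uniformly in $E$:
\begin{enumerate}
\item[(a)] if $\eps=\delta=m^{-1/4}$, then $\sabs=\Omega(b^{1/4})\cdot\sigma(4\bfG)$;
\item[(b)] if $\eps\ge0$ and $\delta\in(0,1/3)$ are fixed, then $\sabs=\Omega(\sqrt{\log b})\cdot\sigma(4\bfG)$.
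\end{enumerate}
Here $\sigma(4\bfG)\ge\sopt$ is the noise multiplier certified by Theorem~\ref{thm:two}.
\end{theorem}
\begin{proof}
Both sides scale as $\sqrt E$, so take $E=1$. We first bound $\sigma(4\bfK_0)$ from above. Let $S=dP_{4\bfK_0}/dQ_0$. Both divergences at $e^\eps\ge1$ are at most $\frac12\Ex_{Q_0}|S-1|\le\frac12\chi$, where
\[\chi^2=\Ex_{Q_0}(S-1)^2=\frac1{b^2}\sum_{i,j}\big(e^{4(\bfK_0)_{ij}/\sigma^2}-1\big)\le\frac{e^{12/\sigma^2}-1}{b}+e^{8/(\sqrt m\,\sigma^2)}-1 .\]
If $\sigma^2=12$, then $e^x-1\le2x$ on $[0,1]$ gives $\chi^2\le4/\sqrt m$. So $\sigma(4\bfK_0)\le\sqrt{12}$ in case (a). If $\sigma^2=24/\ln b$, then $\chi\to0$. So $\sigma(4\bfK_0)\le\sqrt{24/\ln b}$ for large $b$ in case (b).

We now bound $\sabs$ from below. The modes of its pair $(P,Q_0)$ are the columns of $|\bfC_0|$. Let $\zeta$ be the unit vector that equals $m^{-1/2}$ on the middle $m$ coordinates and is zero elsewhere. It has inner product $1$ with the first $m\ge b/3$ modes, and non-negative inner product with the rest. Let $\Phi$ be the standard normal distribution function. The event $\{\langle\zeta,y\rangle>\theta\}$ shows that
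\[H_{e^\eps}(P,Q_0)\ge\frac13\Phi\Big(\frac{1-\theta}{\sigma}\Big)+\Big(\frac23-e^\eps\Big)\Phi\Big(-\frac\theta\sigma\Big).\]
In case (a), take $\theta=0$. If the right side is at most $\delta$, then $\Phi(1/\sigma)-\frac12\le3\delta+\frac32(e^\eps-1)\le6m^{-1/4}$, so $\sabs=\Omega(m^{1/4})$. In case (b), take $\theta=1/2$. The right side does not depend on $b$ and tends to $1/3>\delta$ as $\sigma\to0$, so $\sabs=\Omega(1)$.
\end{proof}

\subsection{Necessity of non-negative autocorrelation}

The eigenvalues of $\bfR$ are the values of $|\sum_lc_lz^l|^2$ at the $b$th roots of unity. So $\bfR$ is nonsingular exactly when the filter vanishes at none of them.

\begin{theorem}\label{thm:converse}
Fix a filter $c$ supported on $\{0,\dots,p-1\}$ and an integer $b\ge2p$ such that $\bfR$ is nonsingular. Suppose $\rho_k<0$ for some $k$. Then for every $\eps\ge0$ and $\delta\in(0,1)$, the Toeplitz matrices $\bfC_{rs}=c_{r-s}$ of size $bE$ satisfy
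\[\liminf_{E\to\infty}\ \sopt/\sconst>1 .\]
\end{theorem}
\begin{proof}
We may take $1\le k<p$. Put $j=1+k$. Since $b\ge2p$, we have $\bfR_{1j}=\rho_k<0$. Let $\bfR'=\Lambda\bfR\Lambda$, where $\Lambda$ is the diagonal matrix that negates coordinate $j$. The attack will use the constant input for half of the run, and then decide whether to negate the gradient in the rounds of batch $j$.

\emph{Step 1: the constant input.} Consider the two functions $\phi(x)=(x-e^\eps)_+$ and $\phi(x)=(1-e^\eps x)_+$. For either of them and any PSD $U$, the value $u(w,sU)$ is jointly continuous in $w$ and $s\ge0$. The larger of the two values of $u(\one/b,s\bfR)$ is $0$ at $s=0$. It tends to $1$ as $s\to\infty$, because $\xi^{s\bfR}\to0$ in probability. Choose $s_0>0$ at which it equals $\delta$, and from now on fix a $\phi$ that attains this value.

By \eqref{eq:period}, each epoch after the first contributes $\bfR$ to $\bfG$. The first contributes a matrix that does not depend on $E$. As $\bfR$ is nonsingular, $\bfG\preceq(E+\kappa)\bfR$ for a constant $\kappa$. Lemma~\ref{lem:compare}(b) then gives
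\begin{equation}\label{eq:constupper}
\sconst^2\le(E+\kappa)/s_0 .
\end{equation}

\emph{Step 2: negating sometimes helps.} Let $Z=\xi_1+\xi_j$ for $\xi=\xi^{s_0\bfR/2}$, and define $Z'$ in the same way from $\bfR'$. Both have mean $2$. Since $\bfR'_{1j}>\bfR_{1j}$ and the diagonals agree, $\Ex Z'^2>\Ex Z^2$. The identity $x^2=2\int_0^\infty(x-a)_+\,da$ for $x\ge0$ yields an $a>0$ with $\Ex(Z'-a)_+>\Ex(Z-a)_+$. Because the means agree, also $\Ex(a-Z')_+>\Ex(a-Z)_+$. Choose $\lambda>0$ so that the kink of $\phi$ is at $\lambda a$. Then
\[u(w,s_0\bfR'/2)>u(w,s_0\bfR/2)\]
at $w=\lambda(e_1+e_j)$. By continuity, this also holds on a nonempty open subset of $(0,\infty)^b$. Define
\[\Psi(s)=\Ex\max\big\{u(\xi^{s\bfR}/b,\,s\bfR),\ u(\xi^{s\bfR}/b,\,s\bfR')\big\}.\]
As $\bfR$ is nonsingular, $\xi^{s_0\bfR/2}$ has a positive density on $(0,\infty)^b$. So Lemma~\ref{lem:compare}(a) gives $\Psi(s_0/2)>u(\one/b,s_0\bfR)=\delta$. Realizing all the $\xi^{s\bfR}$ from a single Gaussian vector and applying Fatou's lemma shows that $\Psi$ is lower semicontinuous. Hence $\Psi(s_1)>\delta$ for some $s_1\in(0,s_0/2)$.

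The function $\Psi$ is also non-decreasing. Indeed, $\max\{u(w,s\bfR),u(w,s\bfR')\}$ is non-decreasing in $s$ and convex in $w$, so Jensen's inequality applies as in Lemma~\ref{lem:compare}(b).

\emph{Step 3: the attack.} Let $d=1$, $\ell=\lfloor E/2\rfloor-1\ge1$ and $s=\ell/\sigma^2$. Use $g_t=1$ in the first $\ell+1$ epochs. Let $w_i$ be $1/b$ times the likelihood ratio, for batch $i$, of the outputs of epochs $2,\dots,\ell+1$. If $u(w,s\bfR')>u(w,s\bfR)$, use $g_t=-1$ in all later rounds $t\equiv j\pmod b$. In every other case use $g_t=1$.

As post-processing, keep only the outputs of epochs $2,\dots,\ell+1$ and $\ell+3,\dots,2\ell+2$. By \eqref{eq:period}, the means in the first group have Gram matrix $\ell\bfR$. So under $Q$, $w$ has the law of $\xi^{s\bfR}/b$. Since $p\le b$, the means in the second group involve only gradients chosen after the decision. Given the first group, their Gram matrix is $\ell\bfR'$ if the sign was changed and $\ell\bfR$ otherwise. The hockey-stick divergence of the kept outputs, in the direction given by $\phi$, is therefore exactly $\Psi(s)$.

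This exceeds $\delta$ whenever $\sigma^2\le\ell/s_1$, so $(\sopt)^2\ge\ell/s_1$. Together with \eqref{eq:constupper},
\[\liminf_{E\to\infty}\ (\sopt/\sconst)^2\ge\frac{s_0}{2s_1}>1 .\qedhere\]
\end{proof}

\end{document}
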